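# Non-parametric regression on the hyper-sphere: minimax rates with constants independent of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a bounded function on the sphere $\mathbb S^d$ from $n$ observations with uniform design and Gaussian noise. The function lies in a Besov ball $B^s_{r,q}$, $r\ge1$, normed by means of the operator $\Delta/d$, and $s$ ranges over a fixed compact interval. We determine the minimax $\mathbb L^p$ risk, $1\le p\le\infty$, up to constants independent of $n$, $d$, $p$ and $r$, provided that $n\ge e^d$, that $s-d/r$ is bounded below by a positive constant, and that $p$ is either on the critical line or slightly away from it. In the regular zone the risk has order
$$\Big(\frac{p\wedge d}{d}\Big)^{s/2}\Big(\frac{p\wedge\log n}{n}\Big)^{s/(2s+d)}.$$
For fixed finite $p$ and $r\ge\max(p,2)$, we also determine the risk when $n<e^d$, and the condition $s>d/r$ is not needed. All these rates are attained without knowing $s,r,q$ or the radius of the ball. The main tool is a dimension-free Jackson-type inequality in which spherical polynomials are replaced by their signed powers.

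**Keywords:** Non-parametric regression, uniform design, minimax rate, high dimension, Besov spaces, Mazur map.

**Mathematics Subject Classification:** 62G08, 62G05, 62C20.

## 1 Introduction

Spherical data have traditionally come from the earth sciences and astronomy, where $d=2$. Normalized feature vectors, however, live on spheres of very large dimension. There a risk bound with an unspecified constant $C(d)$ says little, since the classical rate $n^{-s/(2s+d)}$ stays bounded away from zero as long as $\log n=O(d)$.

We observe $n$ independent copies $(Y_i,T_i)$ of
$$Y=f(T)+\sigma V,\qquad T\sim\mathcal U(\mathbb S^d),\quad V\sim\mathcal N(0,1),\tag{1}$$
with $T$ and $V$ independent. Building on Narcowich et al. (2006) and Baldi et al. (2009), Monnier (2011, Theorems 6.1 and 6.2) proved that needlet thresholding is minimax up to powers of $\log n$ over $B^s_{r,q}$, $s>d/r$, for every $\mathbb L^p$ loss. He remarked that his constants improve as $d$ grows, but did not determine their order.

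Sharper results are known when $d$ is fixed. In the Euclidean case, the right logarithmic factors go back to Donoho et al. (1997), Juditsky (1997) and Lepski et al. (1997); see also Lacour et al. (2025). DeVore et al. (2025) make the role of the noise level explicit, with constants depending on $d$. On the sphere, Klemelä (1999) studies exact asymptotic risks in white noise, Durastanti (2026) treats adaptive $\mathbb L^2$ regression over Sobolev classes, and Klopp and Noskov (2026) obtain logarithm-free rates for density estimation over spectral classes.

When $d$ grows, the sharp results we know of are Hilbertian. Lu et al. (2023) treat the $\mathbb L^2$ loss over kernel classes with $n$ polynomial in $d$. Chen and Wang (2019) compute the approximation numbers of $\mathbb L^2$ Sobolev embeddings on $\mathbb S^d$ uniformly in $d$. The case $p=r=2$ of our results is essentially such an eigenvalue count combined with the theory of ellipsoids (Pinsker 1980). Our contribution concerns the other exponents.

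We strengthen Monnier's theorems in three ways.

- When $n\ge e^d$, we give matching upper and lower bounds in the regular, critical and sparse zones, with constants independent of $d,p,r$. This requires the margins (10) below.
- These bounds exhibit a factor $\{(p\wedge d)/d\}^{s/2}$, which is invisible for fixed $d$. For 1-Lipschitz functions the factor is $(p\wedge d)/d$.
- For fixed $p<\infty$ and $r\ge p\vee2$, we cover samples that are not exponentially large, and we drop the condition $s>d/r$.

Some restrictions should be kept in mind. Any statement about the dependence on $d$ refers to a particular Besov norm, and ours is fixed in Section 3. We assume $r\ge1$ and an arbitrary but known upper bound on $s$, neither of which Monnier needs. As in his work, the tuning uses $p$, $\sigma$ and a bound on $\|f\|_\infty$. For $n<e^d$ we do not determine the dependence on $p$. Finally, one of our two estimators is defined by a variational problem for which we offer no efficient algorithm.

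The main difficulty is the bias. A projection estimator would call for a dimension-free Jackson inequality in $\mathbb L^p$, a question akin to the tail-space problems of Mendel and Naor (2014). We avoid it by carrying the error to $\mathbb L^2$ with the Mazur map. This map was used to transfer spectral gaps by Matoušek (1997), and the identity that we combine with it is that of Stroock and Varopoulos (see Heilman et al. 2017). Here it produces a family of test functions that almost norms every smooth function in $\mathbb L^p$, while its stochastic complexity is that of a space of polynomials.

Sections 2 and 3 collect background on the heat semigroup and Besov spaces, and Section 4 fixes the setting. The estimators are defined in Section 5 and the results are stated in Section 6. Section 7 treats Lipschitz functions. The proofs occupy Sections 8–12. We write $\triangleq$ for a definition, and $A\approx B$ when $cB\le A\le CB$, with constants as specified in Section 4.

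## 2 The heat semigroup and its properties

The standard facts used in this section can be found in Dai and Xu (2013).

### 2.1 Spherical harmonics

Let $\mu$ be the uniform *probability* on $\mathbb S^d$. The norms $\|\cdot\|_p$ and the scalar product $(\cdot,\cdot)$ refer to $\mu$. Put $\mathsf A\triangleq\Delta/d$, where $\Delta$ is the Laplace–Beltrami operator. On the space $\mathcal H_l$ of harmonics of degree $l$, the operator $-\mathsf A$ is multiplication by
$$\lambda_l\triangleq l(l+d-1)/d\ \ge\ \max(l,l^2/d).$$
Let $\mathscr P_L\triangleq\bigoplus_{l\le L}\mathcal H_l$ and $N_L\triangleq\dim\mathscr P_L$. Then
$$\dim\mathcal H_l\ge\binom{l+d-1}{l},\qquad L+1\le N_L\le2\binom{L+d}{d},\qquad\sum_l x^l\dim\mathcal H_l=\frac{1+x}{(1-x)^d}.\tag{2}$$
By the addition theorem, the squares of an orthonormal basis of $\mathcal H_l$ sum to $\dim\mathcal H_l$ at every point. In particular $\|g\|_\infty\le\sqrt{N_L}\|g\|_2$ on $\mathscr P_L$.

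### 2.2 Littlewood–Paley decomposition

The operators $P_t\triangleq e^{t\mathsf A}$ and $R_t\triangleq(I-t\mathsf A)^{-1}=\int_0^\infty e^{-u}P_{tu}\,du$ are symmetric and Markov. They are therefore contractions of every $\mathbb L^p$.

We have $t\lambda_l\ge2l\sqrt t-d$. So for $t\le1$, (2) shows that the kernel of $P_t$ is at most
$$\sum_le^{-t\lambda_l}\dim\mathcal H_l\le2e^d(1-e^{-2\sqrt t})^{-d}\le(7/\sqrt t)^d.$$
Put $H_j\triangleq(10\cdot2^j)^d$. By interpolation, for $t\ge4^{-j}/2$ and $1\le a\le b\le\infty$,
$$P_t(x,x')\le H_j,\qquad\|P_t\|_{\mathbb L^a\to\mathbb L^b}\le H_j^{1/a-1/b}.\tag{3}$$

Fix an integer $m\ge1$. Let $K_j\triangleq I-(I-P_{4^{-j}})^m$, $D_0\triangleq K_0$ and $D_j\triangleq K_j-K_{j-1}$. Then $f=\sum_jD_jf$ in $\mathbb L^2$. For $j\ge1$ and $X=P_{4^{-j}}$,
$$D_j=(I-X^4)^m-(I-X)^m=X\,G(X)\,(I-X)^m,\tag{4}$$
where $G$ is a polynomial depending only on $m$. For every $j\ge0$ we can also write $D_j=P_{4^{-j}/2}D_j'$. Here $D'_j$ is a linear combination of operators $P_t$, $t\ge4^{-j}/2$, whose coefficients have absolute sum at most $2^{m+1}$.

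### 2.3 Spherical caps

Let $B(u,\theta)\triangleq\{x\in\mathbb S^d:|x-u|\le\theta\}$. Under $\mu$, the variable $y=|x-u|^2/2$ has density proportional to $\{y(2-y)\}^{d/2-1}$ on $[0,2]$. Hence, for $\theta\le1$ and $0\le\delta\le1/2$, with absolute constants,
$$(c\theta)^d\le\mu(B(u,\theta))\le(C\theta)^d,\qquad\mu\big(B(u,\theta\sqrt{1-\delta})\big)\ge\tfrac12e^{-\delta d}\mu(B(u,\theta)).\tag{5}$$
Comparing volumes, a cap of radius $\Theta\le1$ contains at least $(c\Theta/\theta)^d$ disjoint caps of radius $\theta\le\Theta/2$. On functions of $y$,
$$\mathsf A=d^{-1}y(2-y)\,\partial_y^2+(1-y)\,\partial_y.\tag{6}$$

## 3 Besov spaces on the sphere

For $1\le r\le\infty$, consider the $K$-functional
$$\omega_r(f,t)\triangleq\inf_g\big\{\|f-g\|_r+t^m\|\mathsf A^mg\|_r\big\},$$
where $\mathsf A^mg$ is understood as a distribution. It is a seminorm in $f$, bounded by $\|f\|_r$ and non-decreasing in $t$ and $r$. It satisfies $\omega_r(f,at)\le a^m\omega_r(f,t)$ for $a\ge1$. Since $I-P_t=-\mathsf A\int_0^tP_u\,du$ and $I-R_t=-t\mathsf AR_t$,
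$$\|(I-P_t)^mf\|_r\vee\|(I-R_t)^mf\|_r\le2^m\omega_r(f,t).\tag{7}$$

**Definition 3.1.** For $0<s<2m$ and $0<q\le\infty$, let $\mathcal B=\mathcal B^s_{r,q}(M,F)$ be the set of functions such that
$$\|f\|_\infty\le F,\qquad\big\|\{2^{js}\omega_r(f,4^{-j})\}_{j\ge0}\big\|_{\ell^q}\le M.$$

This is the usual description of $B^s_{r,q}$ by real interpolation. The division of $\Delta$ by $d$ gives $\lambda_1=1$, and makes $P_t$ move points by a distance of order $\sqrt t$, $t\le1$, in every dimension.

For fixed $d$ one recovers the space used by Monnier (2011), since both spaces are characterized by best polynomial approximation (Ditzian 1998; Narcowich et al. 2006). This identification serves only to compare results and is not used in the proofs.

## 4 Setting and notations

Fix $m$, a number $\eta\in(0,1]$, a moment order $z\ge1$ and $M,F,\sigma>0$. **The constants $c,C$ depend only on $m,\eta,z,M,F,\sigma$.** We write $c(p),C(p)$ when they also depend on $p$. Throughout,
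$$d\ge1,\qquad n\ge100,\qquad\eta\le s\le2m-\eta,\qquad\eta\le q\le\infty,\qquad1\le p,r\le\infty.\tag{8}$$
The risk of an estimator $\hat f$ is $\mathcal R(\hat f)\triangleq\sup_{f\in\mathcal B}(\mathbb E\|\hat f-f\|_p^z)^{1/z}$. We set $\bar p\triangleq p\vee2$, $p_n\triangleq p\wedge\log n$ and
$$s'\triangleq s-\frac dr,\qquad\varsigma\triangleq\frac{s}{2s+d},\qquad\vartheta\triangleq\frac{s'+d/p}{2s'+d},\qquad p^*\triangleq\frac{r(2s+d)}{d}.\tag{9}$$
The parameters are *regular* if $p\le r$ or $p<p^*$, *critical* if $r<p=p^*$, and *sparse* if $p>p^*$. Part of our results use the margins
$$s'\ge\eta,\qquad\text{and}\qquad\min(p/p^*,\,p^*/p)\le1-\eta/d\ \text{ whenever }r<p\ne p^*.\tag{10}$$
Any fixed $(d,s,r,q,p)$ with $p,r\ge1$ and $s>d/r$ satisfies these conditions for suitable $m$ and $\eta$.

For a function $\psi$ and a class $\Psi$ of functions, put
$$\hat\beta(\psi)\triangleq\frac1n\sum_{i\le n}Y_i\psi(T_i),\qquad\zeta(\Psi)\triangleq\sup_{\psi\in\Psi}|\hat\beta(\psi)-(f,\psi)|.$$
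Finally, $y^{\langle a\rangle}\triangleq|y|^a\operatorname{sign}y$, and $p'$ is the exponent conjugate to $p$.

## 5 Estimation of $f$ on the sphere

Both estimators use a constant $\varkappa$, chosen large enough in terms of $m,z,F,\sigma$ only.

**A variational estimator.** Let $2\le p<\infty$ and $\mathcal L\triangleq\{L\ge0:N_L\log^3n\le n\}$. This set contains $0$. Define
$$\Psi_L\triangleq\big\{g^{\langle2/p'\rangle}:g\in\mathscr P_L,\ \|g\|_2\le1\big\},\qquad v_L\triangleq\varkappa\,p^{3/2}\sqrt{N_L/n},$$
$$\operatorname{crit}(h)\triangleq\max_{L\in\mathcal L}\Big(\sup_{\psi\in\Psi_L}|\hat\beta(\psi)-(h,\psi)|-v_L\Big)_++\min_{L\in\mathcal L}\big\{\omega_p(h,p/\lambda_{L+1})+v_L\big\}.$$
The elements of $\Psi_L$ satisfy $\|\psi\|_{p'}\le1$, so the criterion is continuous on $\mathbb L^p$. In a fixed dense sequence of $\mathbb L^p$, take the first element whose criterion is within $v_0$ of the infimum. Its truncation to $[-F,F]$ is the estimator $f^\sharp_p$. The principle of fitting a smooth function under a family of linear tests is due to Nemirovski (1985).

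**A thresholding estimator.** Let $1\le p\le\infty$, $U\triangleq\lceil\log n\rceil$ and $k_0\triangleq\lceil\bar p\rceil\wedge U$. For each $j$ with $H_j\log^3n\le n$, put
$$\hat D_j(x)\triangleq\hat\beta(D_j(x,\cdot)),\qquad\tau_j\triangleq\varkappa\sqrt{H_j/n}.$$
Let $\hat k_j$ be the smallest integer $k\in[k_0,U)$ such that $\mu\{|\hat D_j|>2\tau_j\sqrt k\}>2e^{-k}$, and let $\hat k_j=U$ if there is none. Set
$$\tilde D_j\triangleq\hat D_j\,\mathbb 1\big\{|\hat D_j|>2\tau_j\hat k_j^{1/2}\big\},$$
and $\tilde D_j\triangleq0$ at all other levels. The estimator $f^\flat$ is the truncation of $\sum_j\tilde D_j$ to $[-F,F]$. This threshold is a continuous analogue of the false discovery rate threshold of Abramovich et al. (2006).

We put $f^\diamond\triangleq f^\sharp_{\bar p}$ if $\bar p\le d/(2m)$, and $f^\diamond\triangleq f^\flat$ otherwise. None of these estimators depends on $s,r,q,M$ or $\eta$.

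## 6 Minimax rates for $\mathbb L^p$ norms in every dimension

Define
$$\rho\triangleq\begin{cases}\Big(\dfrac{p\wedge d}{d}\Big)^{s/2}\Big(\dfrac{p\wedge\log n}{n}\Big)^{\varsigma}&\text{in the regular case,}\\[3mm](\log n)^{\frac1p(1-\frac rq)_+}\Big(\dfrac{\log n}{n}\Big)^{\varsigma}&\text{in the critical case,}\\[3mm]\Big(\dfrac{\log n}{n}\Big)^{\vartheta}&\text{in the sparse case,}\end{cases}$$
and
$$\rho^\circ\triangleq\begin{cases}d^{-s/2}\,n^{-\varsigma}&\text{if }n\ge e^d,\\(1+L_n)^{-s/2}&\text{if }n<e^d,\end{cases}\qquad\text{where }L_n\triangleq\frac{\log n}{\log(ed/\log n)}.$$

**Theorem 6.1.** *Assume (8).*

*a) If $n\ge e^d$ and (10) holds, then $\mathcal R(f^\diamond)\le C\rho$.*

*b) If $p<\infty$ and $r\ge p\vee2$, then $\mathcal R(f^\sharp_{\bar p})\le C(p)\rho^\circ$. No relation between $n$ and $d$, or between $s$ and $d/r$, is required.*

**Theorem 6.2.** *(Lower bound) Every estimator $\hat f$ satisfies $\mathcal R(\hat f)\ge c\rho$ under the assumptions of Theorem 6.1 a), and $\mathcal R(\hat f)\ge c\rho^\circ$ under (8) alone.*

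For fixed $d$ and $r\ge1$, these theorems close the logarithmic gaps in Monnier (2011). On the scale of $\mathcal R$, his upper bounds exceed $\rho$ by a factor $(\log n)^{1+\varsigma}$ in the regular case, $\log n$ in the sparse case, and $(\log n)^2$ for the $\mathbb L^\infty$ loss.

When $d$ grows, the losses separate. In the setting of b), with $p$ fixed, the minimax risk tends to zero if and only if $\log n/\log(2d)\to\infty$. For $p=\infty$ and $s'\ge\eta$, it tends to zero if and only if $\log n/d\to\infty$. The second statement follows from a), since the minimax risk is non-increasing in $n$.

## 7 An example: Lipschitz functions

The next result involves no choice of Besov norm. Let $\mathrm{Lip}(F)$ be the set of functions bounded by $F$ that are 1-Lipschitz for the geodesic distance.

**Corollary 7.1.** *For $d\ge1$, $n\ge\max(e^d,100)$ and $1\le p\le\infty$,*
$$\inf_{\hat f}\sup_{f\in\mathrm{Lip}(F)}\big(\mathbb E\|\hat f-f\|_p^z\big)^{1/z}\approx\frac{p\wedge d}{d}\Big(\frac{p\wedge\log n}{n}\Big)^{1/(d+2)},$$
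*with constants depending only on $z,F,\sigma$. The rate is attained by $f^\diamond$ with $m=1$.*

Thus, for $n=\lceil e^d\rceil$, the optimal error has order $1$ in $\mathbb L^\infty$ and order $1/d$ in $\mathbb L^2$. It grows linearly in $p$ for $p\le d$.

## 8 Proof of the minimax rate

The proof of Theorem 6.1 rests on two propositions, which are proved in Sections 9 and 10.

**Proposition 8.1.** *If $2\le p<\infty$ and $\|f\|_\infty\le F$, then*
$$\big(\mathbb E\|f_p^\sharp-f\|_p^z\big)^{1/z}\le C\min_{L\in\mathcal L}\Big\{\omega_p(f,p/\lambda_{L+1})+p^{3/2}\sqrt{N_L/n}\Big\}.$$

**Proposition 8.2.** *Let $f\in\mathcal B$ and $s'\ge\eta$. We can write $\tilde D_j-D_jf=e_j+e_j'$ in such a way that, for all $j\ge0$, almost surely,*
$$\|e_j\|_u\le C\|D_jf\|_u\qquad(1\le u\le p),\tag{11}$$
$$\|e_j\|_u\le C^d\sqrt{(u\wedge\log n)2^{jd}/n}\qquad(p\le u\le\infty),\tag{12}$$
*and moreover $\sum_j(\mathbb E\|e'_j\|_p^z)^{1/z}\le C^d\sqrt{p_n/n}$.*

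We also use two consequences of $f\in\mathcal B$. First, $\omega_r(f,t)\le Ct^{s/2}$ for all $t>0$. Second, if $s'\ge\eta$, then (3), (4), (7) and $10^{d/r}\le10^{2m}$ give a sequence $(a_j)$ such that
$$\|D_jf\|_u\le a_j\,2^{-js+jd(1/r-1/u)_+}\quad(1\le u\le\infty),\qquad\|a\|_{\ell^q}\le C.\tag{13}$$
For $j=0$ this uses $\|f\|_\infty\le F$. In particular, $\sum_jD_jf$ converges to $f$ in $\mathbb L^\infty$.

### 8.1 Minimax rate for the variational estimator

If $n$ is below an absolute constant, then $\rho^\circ\ge c$ and the trivial bound $2F$ suffices. We may therefore assume $2n^{1/4}\log^3n\le n$.

Let $0<\ell\le d$, $x=c_0\ell/\log(ed/\ell)$ and $L=\lfloor x\rfloor$. If $c_0$ is a small absolute constant,
$$\log\binom{L+d}{L}\le x\log(2ed/x)\le c_0\{2+\log(2/c_0)\}\ell\le\ell/4.$$
Hence
$$N_L\le2e^{\ell/4},\qquad\lambda_{L+1}\ge1\vee x.\tag{14}$$

If $n<e^d$, take $\ell=\log n$. Then $L\in\mathcal L$, and Proposition 8.1 bounds the risk by $C(p)\{(1+L_n)^{-s/2}+n^{-3/8}\}\le C(p)\rho^\circ$.

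If $n\ge e^d$, we claim that some $L\in\mathcal L$ satisfies
$$\lambda_{L+1}\ge c\,d\,n^{2/(2s+d)},\qquad\sqrt{N_L/n}\le Cd^{-m-2}n^{-\varsigma}.\tag{15}$$
Put $b=n^{1/(2s+d)}$ and let $c_1$ be small. When $c_1b\ge1$, take $L=\lfloor c_1db\rfloor$. Then $\lambda_{L+1}\ge c_1^2db^2$ and
$$N_L\le2\{e(L+d)/d\}^d\le2(2ec_1)^dn^{1-2\varsigma}.$$
Since $\log^3n\le(Cd)^3n^{2\varsigma}$, a small enough $c_1$ gives both $L\in\mathcal L$ and (15). When $c_1b<1$, the number $b$ is bounded, and (14) with $\ell=d$ gives the claim.

By (15) and Proposition 8.1, if $r\ge\bar p$ then
$$\mathcal R(f^\sharp_{\bar p})\le C\big\{(\bar p/d)^{s/2}+\bar p^{3/2}d^{-m-2}\big\}n^{-\varsigma}.$$
This completes the proof of b). It also proves a) when $\bar p\le d/(2m)$, because then $r>d/s\ge\bar p$ and the parameters are regular.

### 8.2 Minimax rate for the thresholding estimator in the regular case

From now on $\bar p>d/(2m)$, so that $(p\wedge d)/d\approx1$. We have $d\varsigma\le s$, and $\vartheta\le\varsigma$ in the sparse and critical cases. Thus *a factor $C^d$ raised to the power $2\varsigma$ or $2\vartheta$ is bounded by a constant.*

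By truncation,
$$\|f^\flat-f\|_p\le\Big\|\sum_je_j\Big\|_p+\min\Big(2F,\sum_j\|e_j'\|_p\Big).$$
Since $2\varsigma\le1$, the second term contributes at most $C(C^d\sqrt{p_n/n})^{2\varsigma}\le C\rho$ to the risk, in all three cases. It remains to bound the first term.

Put $x=C_1^d\sqrt{p_n/n}$ with $C_1$ large. If $p\le r$, then (11)–(13) give
$$\sum_j\|e_j\|_p\le C\sum_j\min(x2^{jd/2},2^{-js})\le Cx^{2\varsigma}\le C\rho.$$

If $r<p<p^*$, let $\gamma=1-p/p^*\ge\eta/d$ and $u=2p/\gamma$. Then $u\wedge\log n\le Cd\,p_n$, so $\|e_j\|_u\le x2^{jd/2}$. Define $\theta$ by $1/p=(1-\theta)/r+\theta/u$. Hölder's inequality gives
$$\|e_j\|_p\le C\min\big\{x2^{jd/2},\ (2^{-js})^{1-\theta}(x2^{jd/2})^\theta\big\}.$$
Since $1-\theta\ge(r/p)(1-\gamma/2)$, the exponent of $2^j$ in the second expression is
$$\frac d2-(1-\theta)\Big(s+\frac d2\Big)\le\frac d2\Big(1-\frac{1-\gamma/2}{1-\gamma}\Big)\le-\frac\eta4.$$
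Both expressions equal $x^{2\varsigma}$ at the real $j$ for which $x2^{jd/2}=2^{-js}$. Summing the two geometric series gives $Cx^{2\varsigma}\le C\rho$.

### 8.3 Minimax rate in the sparse and critical cases

Put $x=C_1^d\sqrt{\log n/n}$ and $w_j=x2^{jd/2}$, so that $\|e_j\|_\infty\le w_j$. By (11)–(13),
$$\|e_j\|_p\le C\min\big\{(2^{-js})^{r/p}w_j^{1-r/p},\ 2^{-j(s'+d/p)}\big\}.\tag{16}$$
In the sparse case, the exponent of $2^j$ in the first expression is $\frac d2(1-p^*/p)\ge\eta/2$. In the second it is at most $-\eta$. Both expressions equal $x^{2\vartheta}$ when $w_j=2^{-js'}$. Hence $\sum_j\|e_j\|_p\le Cx^{2\vartheta}\le C\rho$. This includes $p=\infty$.

In the critical case, $\vartheta=\varsigma$ and $p-r=2sr/d$. By (16), the levels $j>\log_2n$ contribute at most $Cn^{-\vartheta}$. For the other levels, consider the function
$$S=\sum_{j\le\log_2n}|e_j|^rw_j^{p-r}.$$
Pointwise, $|e_j|\le\min(w_j,S^{1/r}w_j^{-2s/d})$. These two bounds are geometric in $j$, with ratios $2^{d/2}$ and $2^{-s}$, and they cross at height $S^{1/p}$. Therefore $\sum_{j\le\log_2n}|e_j|\le CS^{1/p}$. Finally,
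$$\int S\,d\mu\le C^rx^{p-r}\sum_{j\le\log_2n}a_j^r\le C^rx^{2p\varsigma}(\log n)^{(1-r/q)_+}.$$
Taking $p$-th roots finishes the proof of Theorem 6.1. $\square$

## 9 Proof of Proposition 8.1

### 9.1 Three lemmas

The constants in these lemmas depend only on $m,z,F,\sigma$. The first lemma is our substitute for Jackson's inequality.

**Lemma 9.1.** *For $2\le p<\infty$, $L\ge0$ and $h\in\mathbb L^p$,*
$$\|h\|_p\le2\sup_{\psi\in\Psi_L}(h,\psi)+C\,\omega_p(h,p/\lambda_{L+1}).$$

*Proof.* Both sides are continuous and homogeneous in $h$. So we may assume that $h$ is a spherical polynomial with $\|h\|_p=1$. Put $t=2^{m+9}p/\lambda_{L+1}$. If $2^m\omega_p(h,t)>1/8$, the last term alone gives the inequality. Assume the opposite.

Let $K=I-(I-R_t)^m$. By (7), $\|h-Kh\|_p\le1/8$. The operator $t\mathsf AK=-\sum_{i=1}^m(I-R_t)^i$ has norm at most $2^{m+1}$ on $\mathbb L^p$. Hence the polynomial $w=Kh/\|Kh\|_p$ satisfies
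$$\|w\|_p=1,\qquad\|h-w\|_p\le1/4,\qquad\|\mathsf Aw\|_p\le2^{m+2}/t.$$

The function $g=w^{\langle p/2\rangle}$ is $C^1$ and $\|g\|_2=1$. Integration by parts and Hölder's inequality give
$$\frac1d\int|\nabla g|^2d\mu=\frac{p^2}{4(p-1)}\big(w^{\langle p-1\rangle},-\mathsf Aw\big)\le\frac p2\|\mathsf Aw\|_p\le2^{-8}\lambda_{L+1}.$$
The orthogonal projection $g_L$ of $g$ on $\mathscr P_L$ thus satisfies $\|g-g_L\|_2\le1/16$.

Let $a=2/p'\in[1,2)$ and $\psi=g_L^{\langle a\rangle}\in\Psi_L$. Note that $g^{\langle a\rangle}=w^{\langle p-1\rangle}$. We have
$$|y_1^{\langle a\rangle}-y_2^{\langle a\rangle}|\le2(|y_1|+|y_2|)^{a-1}|y_1-y_2|.\tag{17}$$
Since $1/p'=(a-1)/2+1/2$, Hölder's inequality yields $\|w^{\langle p-1\rangle}-\psi\|_{p'}\le4\|g-g_L\|_2\le1/4$. Therefore $(w,\psi)\ge3/4$ and $(h,\psi)\ge1/2$. $\square$

**Lemma 9.2.** *Let $N\ge1$ satisfy $N\log^3n\le n$, and let $2\le k\le\infty$. Let $\Psi$ be a class of continuous functions with $\|\psi\|_\infty\le2^{m+1}N$ and $\|\psi\|_2\le2^{m+1}N^{1/2-1/k}$. For $1\le\nu\le4z\log n$,*
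$$\big(\mathbb E\zeta(\Psi)^\nu\big)^{1/\nu}\le C\Big\{\mathbb E\zeta(\Psi)+\big(1+\sqrt\nu\,N^{-1/k}\big)\sqrt{N/n}\Big\}.$$

*Proof.* We use the moment form of Talagrand's inequality (Giné et al. 2000, Proposition 3.1). For independent centred processes $X_i(\psi)$ indexed by a countable set, and $S=\sup_\psi|\sum_iX_i(\psi)|$, it states that for $\nu\ge1$ and an absolute constant $C$,
$$(\mathbb ES^\nu)^{1/\nu}\le C\Big\{\mathbb ES+\Big(\nu\sup_\psi\sum_i\mathbb EX_i(\psi)^2\Big)^{1/2}+\nu\big(\mathbb E\max_i\sup_\psi|X_i(\psi)|^\nu\big)^{1/\nu}\Big\}.$$
Take $X_i(\psi)=\{Y_i\psi(T_i)-(f,\psi)\}/n$, with $\psi$ in a countable uniformly dense subset of $\Psi$. The sum of the variances is at most $CN^{1-2/k}/n$. Since $(\mathbb E\max_i|Y_i|^\nu)^{1/\nu}\le C\sqrt{\log n}$, the last term is at most $C(\log n)^{3/2}N/n\le C\sqrt{N/n}$. $\square$

The entropy argument in the next lemma is in the spirit of Bourgain et al. (1989).

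**Lemma 9.3.** *For $2\le p<\infty$ and $L\in\mathcal L$, we have $\mathbb E\zeta(\Psi_L)\le Cp^{3/2}\sqrt{N_L/n}$.*

*Proof.* Write $N=N_L$. Let $\mathbb B$ be the $\mathbb L^2$ unit ball of $\mathscr P_L$, and let $\|\cdot\|_{n,u}$ be the $\mathbb L^u$ seminorm of the empirical measure of the design. Put $\Gamma=1\vee\sup_{g\in\mathbb B}\|g\|_{n,2}$.

The empirical Gram matrix has mean $I$ and is a sum of independent positive matrices of norm $N/n$. By the matrix Chernoff inequality (Tropp 2015, Theorem 5.1.1), the expectation of its largest eigenvalue is at most $e-1+(N/n)\log N$. Hence $\mathbb E\Gamma\le2$.

Fix the design, and let $g_1,g_2\in\mathbb B$ and $w=g_1-g_2$. By (17) and Hölder's inequality,
$$\|g_1^{\langle a\rangle}-g_2^{\langle a\rangle}\|_{n,2}\le2(2\Gamma)^{1-2/p}\|w\|_{n,p},$$
$$\|w\|_{n,p}\le\min\Big\{\|w\|_{n,2p},\ (2\Gamma)^{1/(p-1)}\|w\|_{n,2p}^{(p-2)/(p-1)}\Big\}.$$
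With $\phi(x)=\min(x,x^{1-1/p})$, it follows that
$$\|g_1^{\langle a\rangle}-g_2^{\langle a\rangle}\|_{n,2}\le4\Gamma\,\phi(\|g_1-g_2\|_{n,2p}).\tag{18}$$

Let $\mathcal C(x)$ be the least number of sets of $\|\cdot\|_{n,2p}$-diameter at most $x$ that cover $\mathbb B$. The dual Sudakov inequality (Pajor and Tomczak-Jaegermann 1986) states that $\log\mathcal C(x)\le C(\mathbb E\|\mathbf g\|_{n,2p}/x)^2$, where $\mathbf g$ is a standard Gaussian vector of $\mathscr P_L$. Each $\mathbf g(T_i)$ has variance $N$, so $\mathbb E\|\mathbf g\|_{n,2p}\le\sqrt{2pN}$. Together with the volume bound in dimension $N$, this gives
$$\log\mathcal C(x)\le CpN/x^2\quad(x\ge1),\qquad\log\mathcal C(x)\le CpN+N\log(6/x)\quad(x\le1).$$

Symmetrize with Rademacher signs $\epsilon_i$. Given the design, the $\epsilon_iY_i$ are independent, centred and sub-Gaussian with a bounded parameter. Dudley's entropy bound (Ledoux and Talagrand 1991, Chapter 11) and (18) give
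$$\mathbb E\zeta(\Psi_L)\le\frac C{\sqrt n}\,\mathbb E\Big[\Gamma\int_0^\infty\sqrt{\log\mathcal C(x)}\,\phi'(x)\,dx\Big]\le C\sqrt{\frac{pN}n}\Big(1+\int_1^\infty x^{-1-1/p}dx\Big).$$
The last integral equals $p$. $\square$

### 9.2 End of the proof

The elements of $\Psi_L$ satisfy $\|\psi\|_\infty\le N_L$ and $\|\psi\|_2^2\le N_L^{1-2/p}$. Apply Lemma 9.2 with $k=p$ and $\nu=z(1+3\log N_L)$, noting that $\sqrt\nu N_L^{-1/p}\le C\sqrt p$. With Lemma 9.3 and $\varkappa$ large, we get $(\mathbb E\zeta(\Psi_L)^\nu)^{1/\nu}\le v_L/e$. Therefore $Z\triangleq\max_{L\in\mathcal L}(\zeta(\Psi_L)-v_L)_+$ satisfies
$$\mathbb EZ^z\le\sum_Lv_L^zN_L^{-3z}\le Cv_0^z.$$

Let $\varrho=\min_{L\in\mathcal L}\{\omega_p(f,p/\lambda_{L+1})+v_L\}\ge v_0$, and let $\tilde f$ be the estimator before truncation. We have $\operatorname{crit}(f)=Z+\varrho$. So both $f$ and $\tilde f$ have criterion at most $E\triangleq Z+2\varrho$.

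Let $L$ be the larger of the two degrees that achieve the minimum in their criteria. By monotonicity of $\omega_p$ in $t$,
$$v_L\le E,\qquad\omega_p(\tilde f-f,p/\lambda_{L+1})\le2E,\qquad\sup_{\psi\in\Psi_L}(\tilde f-f,\psi)\le2v_L+2E\le4E.$$
Lemma 9.1 gives $\|\tilde f-f\|_p\le CE$. Truncation does not increase the error, and $(\mathbb EE^z)^{1/z}\le C\varrho$. $\square$

## 10 Proof of Proposition 8.2

**Discarded levels.** If $H_j\log^3n>n$, take $e_j=-D_jf$ and $e'_j=0$. Then (11) is trivial. Since $\log^9n\le(Cd)^9n^{2\eta/d}$,
$$2^{j(d+2s')}\ge\Big(\frac n{10^d\log^3n}\Big)^{1+2\eta/d}\ge C^{-d}n.$$
Hence (13) gives $\|e_j\|_\infty\le C2^{-js'}\le C^d\sqrt{2^{jd}/n}$, which implies (12).

**The noise at the other levels.** Let $\xi=\hat D_j-D_jf$ and $\xi'(x)=\hat\beta(D'_j(x,\cdot))-D_j'f(x)$. Then $\xi=P_{4^{-j}/2}\,\xi'$. By (3) and $H_j\le n$,
$$\|\xi\|_k\le\|\xi'\|_k,\qquad\|\xi\|_\infty\le e\|\xi'\|_U.\tag{19}$$

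Let $k_0\le k\le U$. Apply Lemma 9.2 to the single function $D'_j(x,\cdot)$, with $N=H_j$, exponent $\infty$ and moment order $k$. Integrating in $x$ gives $\mathbb E\|\xi'\|_k\le C\sqrt{kH_j/n}$.

Next, $\|\xi'\|_k=\zeta(\{D'_jg:\|g\|_{k'}\le1\})$, and by (3) this class satisfies the assumptions of Lemma 9.2. Take $\nu=z(k+jd)$, for which $\sqrt\nu H_j^{-1/k}\le\sqrt{zk}$. For $\varkappa$ large, $Z_k\triangleq e\|\xi'\|_k/(\tau_j\sqrt k)$ then satisfies $\mathbb EZ_k^\nu\le e^{-\nu}$. With $Z=\max_{k_0\le k\le U}Z_k$, we obtain
$$\mathbb E\big[Z^z\mathbb 1\{Z>1\}\big]\le\sum_{k\ge2}e^{-z(k+jd)}\le e^{-zjd}.\tag{20}$$

Let $e_j$ and $e'_j$ be the error $\tilde D_j-D_jf$ multiplied by $\mathbb 1\{Z\le1\}$ and $\mathbb 1\{Z>1\}$ respectively.

**A deterministic estimate.** Call a function $g$ *light* if $|g|\le\sqrt U$ and $\mu\{|g|>\sqrt k\}\le2e^{-k}$ for all integers $k\ge k_0$. For such $g$, an integer $k\ge k_0$ and $1\le u\le\infty$,
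$$\big\|g\mathbb 1\{|g|>\sqrt k\}\big\|_u\le C\sqrt{k+(u\wedge U)}\;e^{-k/u}.\tag{21}$$
Indeed, the left side is at most $\sqrt U(2e^{-k})^{1/u}$. For finite $u$, its $u$-th power is also at most $2e^{-k}\sum_{i\ge0}e^{-i}(k+i+1)^{u/2}$. In particular, $\|g\|_u\le C\sqrt{u\wedge\log n}$ for $u\ge p$.

By the definition of $\hat k_j$, the function $(\hat D_j-\tilde D_j)/(2\tau_j)$ is always light. On $\{Z\le1\}$, so is $\xi/\tau_j$, by (19) and Markov's inequality. Since $\tilde D_j-D_jf=\xi-(\hat D_j-\tilde D_j)$, this proves (12).

The same decomposition and (19) give $\|e'_j\|_p\le C\tau_j\sqrt{p_n}\,Z\mathbb 1\{Z>1\}$. By (20), summation over $j$ proves the last assertion of the proposition.

**Proof of (11).** Work on $\{Z\le1\}$ and write $k=\hat k_j$. We have
$$|\tilde D_j|\le2|D_jf|+|\xi|\,\mathbb 1\{|\xi|>\tau_j\sqrt k\}.$$
If $k=U$, the last term vanishes. If $k<U$, then $\mu\{|\hat D_j|>2\tau_j\sqrt k\}>2e^{-k}$, whereas $\mu\{|\xi|>\tau_j\sqrt k\}\le e^{-k}$. Hence
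$$\|D_jf\|_u\ge\tau_j\sqrt k\,e^{-k/u}.$$
For $u\le p$ we have $u\wedge U\le k$. So (21) bounds the $\mathbb L^u$ norm of the last term by $C\|D_jf\|_u$. $\square$

## 11 Proof of the lower bound

It is enough to take $z=1$. All constructions use the following standard combination of the lemmas of Assouad and Fano.

**Lemma 11.1.** *Let $p<\infty$ and $f_{\mathbf w}=\sum_b\varphi_{b,w_b}$, where $b$ ranges over a finite set and $w_b\in\{1,\dots,W_b\}$, $W_b\ge2$. Assume that*
$$n\|\varphi_{b,w}-\varphi_{b,w'}\|_2^2\le\tfrac15\sigma^2\log W_b\quad\text{for all }b,w,w'.$$
*Assume also that there are disjoint sets $S_b$ such that $\int_{S_b}|f_{\mathbf w}-f_{\mathbf w'}|^pd\mu\ge\delta_b$ whenever $w_b\ne w_b'$. Then every estimator satisfies*
$$\max_{\mathbf w}\mathbb E_{f_{\mathbf w}}\|\hat f-f_{\mathbf w}\|_p\ge\frac18\Big(\sum_b\delta_b\Big)^{1/p}.$$

*Proof.* Draw $\mathbf w$ uniformly, and let $f_{\hat{\mathbf w}}$ be a member of the family nearest to $\hat f$. With the other coordinates fixed, the $W_b$ laws of the sample have pairwise Kullback divergences at most $\frac1{10}\log W_b$. Fano's inequality, or Pinsker's if $W_b=2$, gives $\mathbb P(\hat w_b\ne w_b)\ge1/4$.

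The variable $X=\sum_b\delta_b\mathbb 1\{\hat w_b\ne w_b\}/\sum_b\delta_b$ lies in $[0,1]$, so $\mathbb EX^{1/p}\ge\mathbb EX\ge1/4$. Finally, $\|\hat f-f_{\mathbf w}\|_p\ge\frac12(X\sum_b\delta_b)^{1/p}$. $\square$

If $|h|\le1$, then $\omega_r(R_t^mh,4^{-j})\le\min\{1,(2\cdot4^{-j}/t)^m\}$. Summing geometric series, we obtain for all $r$ and $q$ allowed by (8) that
$$|h|\le1,\quad t\le1,\quad0\le\varepsilon\le c\,t^{s/2}\quad\Longrightarrow\quad\varepsilon R_t^mh\in\mathcal B.\tag{22}$$

### 11.1 Small samples, $n<e^d$

We first choose a degree $l\le2d$ with $\binom{l+d}l\ge n$ and $l\le C(1+L_n)$. Put $w=d/\log n$. If $w<e$, take $l=2d$. If $w\ge e$, take $l=\lceil2L_n\rceil$; then
$$\binom{l+d}l\ge\Big(1+\frac d{2L_n}\Big)^{2L_n}\ge w^{2L_n}\ge(ew)^{L_n}=n.$$
In both cases $N\triangleq\dim\mathcal H_l\ge n/3$ and $1\le\lambda_l\le C(1+L_n)$.

Let $\Pi$ be the projector on $\mathcal H_l$. The set $\{\Pi h:|h|\le1\}$ lies in the unit ball of $\mathcal H_l$. Let $\Pi h_1,\dots,\Pi h_W$ be a maximal $\frac12$-separated subset of it. For a standard Gaussian vector $\mathbf g$ of $\mathcal H_l$,
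$$\sqrt{2N/\pi}=\mathbb E\|\mathbf g\|_1=\mathbb E\sup_{|h|\le1}(\mathbf g,\Pi h)\le\sqrt{2\log W}+\tfrac12\sqrt N.$$
Hence $\log W\ge N/25\ge n/75$.

Put $t=1/\lambda_l$, $\varepsilon=ct^{s/2}$ and $f_i=\varepsilon R_t^mh_i$. These functions belong to $\mathcal B$ by (22). The operator $R_t^m$ acts on $\mathcal H_l$ as $2^{-m}$, so $\|f_i-f_k\|_2\ge2^{-m-1}\varepsilon$ for $i\ne k$. As $|f_i-f_k|\le2\varepsilon$, this implies $\|f_i-f_k\|_1\ge2^{-2m-3}\varepsilon$. For $c$ small, Lemma 11.1 applies with one block and exponent $1$. It gives a lower bound of order $(1+L_n)^{-s/2}$ for every $p\ge1$.

### 11.2 Overlapping caps, $p\le d$

We prove the lower bound $c(p/d)^{s/2}n^{-\varsigma}$ under (8) alone. With $p=1$ it gives $c\rho^\circ$ for $n\ge e^d$. It also settles the regular case for $p\le d$, since then $p_n^\varsigma\le d^{s/d}\le C$.

Disjoint caps would cover too little of the sphere, so we use random ones. Let
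$$\theta=c_1n^{-1/(2s+d)},\qquad b=\theta^2/2,\qquad\delta=\frac p{2d},\qquad t=\frac{b\delta}{12800\,m}.$$
Choose $c_1$ so small that $v\triangleq\mu(B(u,\theta))\le n^{-d/(2s+d)}/100$. We claim that
$$R_t^m\mathbb 1_{B(u,\theta)}\ge0.9\quad\text{on }B(u,\theta\sqrt{1-\delta}).\tag{23}$$

Fix a point at which $y\le b(1-\delta)$, and consider times $\tau\le b\delta/640$. By (6), $P_\tau y\le y+\tau\le b(1-\delta/2)$. The variance $\mathcal V(\tau)=P_\tau y^2-(P_\tau y)^2$ satisfies
$$\mathcal V'=-2\mathcal V+\tfrac2dP_\tau\{y(2-y)\}\le4b/d.$$
Since $d\delta\ge1/2$, Chebyshev's inequality gives
$$P_\tau\mathbb 1\{y>b\}\le\frac{16\tau}{db\delta^2}\le\frac1{20}.$$
Now $R_t^m$ is the average of $P_\tau$ over a Gamma time of mean $mt$. That time exceeds $20mt=b\delta/640$ with probability at most $1/20$. This proves (23).

Draw $K=\lfloor1/(100v)\rfloor$ independent uniform centres $u_i$. Put
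$$B_i=B(u_i,\theta),\qquad A_i=B_i\setminus\bigcup_{k\ne i}B_k,\qquad\varphi_i=R_t^m\mathbb 1_{A_i},\qquad S_i=\{\varphi_i\ge0.8\}.$$
Since $\sum_i\varphi_i\le1$, the $S_i$ are disjoint. At a fixed point, $\sum_{k\ne i}R_t^m\mathbb 1_{B_k}$ is independent of $u_i$ and has mean at most $1/100$. It is therefore at most $0.1$ with probability at least $0.9$. By (23) and (5),
$$\mathbb E\sum_i\mu(S_i)\ge0.9\,K\cdot\tfrac12e^{-p/2}v\ge c\,e^{-p/2}.$$
Fix centres for which $\sum_i\mu(S_i)\ge ce^{-p/2}$.

For signs $w_i=\pm1$, let $f_{\mathbf w}=\varepsilon\sum_iw_i\varphi_i$ with $\varepsilon=c_2t^{s/2}$. For $c_2$ small, these functions belong to $\mathcal B$ by (22). If $w_i\ne w_i'$, then $|f_{\mathbf w}-f_{\mathbf w'}|\ge\varepsilon$ on $S_i$. Moreover $n\|2\varepsilon\varphi_i\|_2^2\le4n\varepsilon^2v\le4c_2^2$. Lemma 11.1 gives a lower bound $c\varepsilon\approx(p/d)^{s/2}n^{-\varsigma}$.

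### 11.3 Disjoint caps, $p\ge d/(2m)$

In the remaining cases $s'\ge\eta$ and $p\ge d/(2m)$. Suppose we are given a finite set of levels $j\ge0$ and, for each of them, an integer $b_j\ge1$ and numbers $k_j\ge1$, $\varepsilon_j>0$ such that:

1. $n\varepsilon_j^22^{-jd}\le C^dk_j$;
2. the sequence $\alpha_j=2^{js'}\varepsilon_jb_j^{1/r}$ has $\ell^q$ norm at most $1$;
3. either $b_je^{k_j}\le C2^{jd/2}$ for all $j$, or there is only one level and $b_je^{k_j}\le C2^{jd}$.

We claim that every estimator then has risk at least
$$c\Big(\sum_j\varepsilon_j^pb_j2^{-jd}\Big)^{1/p}.\tag{24}$$
It suffices to treat finite $p$. The case $p=\infty$ follows by letting $p$ grow.

Let $j_0$ be a large constant. At level $j$ we place $b_j$ blocks, each made of $\lceil e^{k_j}\rceil$ caps of radius $\theta_j=2^{-j-j_0}$. By condition 3 and Section 2.3, all these caps can be taken disjoint. Indeed, when there are several levels, we place those of level $j$ inside a cap of radius $2^{-j/2}/20$, centred at angle $2^{-j/2}$ on a fixed great circle.

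Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. In each block of level $j$, select one cap $B(u,\theta_j)$ and put on it the bump $c_2\varepsilon_j\chi(|x-u|^2/\theta_j^2)$.

After the change of variable $y=\theta_j^2\tilde y$, formula (6) shows that $\theta_j^2\mathsf A$ has polynomial coefficients bounded independently of $d$. So $\mathsf A^m$ of the bump is at most $Cc_2\varepsilon_j\theta_j^{-2m}$ in absolute value. By (5), the sum $g_j$ of the bumps of level $j$ thus satisfies
$$2^{is}\omega_r(g_j,4^{-i})\le Cc_2\,\alpha_j2^{-\eta|i-j|}.$$
Also $\varepsilon_j\le1$ by condition 2. Hence $\sum_jg_j\in\mathcal B$ for $c_2$ small.

By condition 1 and (5), the divergence condition of Lemma 11.1 holds if $j_0$ is large and $c_2$ is small. For each block of level $j$ we may take $\delta_b=(c_2\varepsilon_j)^p(c\theta_j)^d$. Since $d/p\le2m$, this proves (24).

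**Regular case.** Take
$$j=\Big\lfloor\frac{\log_2(n/p_n)}{2s+d}\Big\rfloor,\qquad\varepsilon_j=2^{-js},\qquad k_j=1\vee\Big(p_n\wedge\frac{jd}2\Big),\qquad b_j=\lceil2^{jd}e^{-k_j}\rceil.$$
We have $\log n\le C(j+1)d$, hence $p_n\le Cdk_j$, and the three conditions hold. Since $k_j\le p$, (24) is at least $c2^{-js}\ge c(p_n/n)^\varsigma$.

**Sparse case.** Take
$$j=\Big\lfloor\frac{\log_2(n/\log n)}{2s'+d}\Big\rfloor,\qquad\varepsilon_j=2^{-js'},\qquad k_j=1+\frac{jd}8,\qquad b_j=1.$$
The conditions hold again, and (24) is at least $c(\log n/n)^\vartheta$.

**Critical case.** The preceding construction suffices if $q\le r$ or $\log n\le C_2^p$, where $C_2$ is a large constant. Otherwise put $\alpha=(\log n)^{-1/q}$ and $x=\sqrt{\log n/n}$. Let $j_1$ be the largest integer with $2^{j_1(s'+d/2)}\le\alpha/x$, and let $J=\lfloor j_1/(4p)\rfloor$. As $d\le2mp$ and $C_2$ is large,
$$j_1\ge\frac{c\log n}d\ge8p,\qquad\frac{c\log n}{dp}\le J\le\log n.$$
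For $j_1-J<j\le j_1$, take
$$\varepsilon_j=x2^{jd/2},\qquad k_j=1+\frac{jd}8,\qquad b_j=\big\lfloor(\alpha2^{-js'}/\varepsilon_j)^r\big\rfloor\ge1.$$
Condition 1 holds because $j\ge j_1/2$. Condition 2 holds because $\alpha J^{1/q}\le1$. Since $(s'+d/2)r\le dp/2$, we have $b_j\le2^{Jdp/2}\le2^{jd/4}$, which gives condition 3.

Each level contributes $\varepsilon_j^pb_j2^{-jd}\ge\frac12\alpha^rx^{p-r}$. As $(dp)^{1/p}\le C$, (24) is at least $c(\log n)^{\frac1p(1-\frac rq)}x^{2\varsigma}=c\rho$. Theorem 6.2 is proved. $\square$

## 12 Proof of Corollary 7.1

Take $m=s=\eta=1$ and $r=q=\infty$.

**Upper bound.** By rotation invariance, $P_tf(x)=\mathbb Ef(x\cos\Theta+W\sin\Theta)$. Here $W$ is a uniform unit tangent vector at $x$, and $\Theta\in[0,\pi]$ is an independent angle. Since $\mathbb E(1-\cos\Theta)=1-e^{-t}$, we have $\mathbb E\Theta\le C\sqrt t$.

For $x\sim\mu$, the geodesic flow preserves the law of $(x,W)$. If $f$ is smooth and 1-Lipschitz, the $\mathbb L^p$ norm of $\nabla f(x)\cdot W$ is at most $C\sqrt{(p\wedge d)/d}$. Integrating along geodesics gives
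$$\|f-P_tf\|_p\le C\sqrt{t(p\wedge d)/d}.$$
This extends to all 1-Lipschitz $f$ by smoothing over the rotation group. Taking $g=t^{-1}\int_0^tP_uf\,du$, for which $t\mathsf Ag=P_tf-f$, we get the same bound for $\omega_p(f,t)$.

In particular $\mathrm{Lip}(F)\subset\mathcal B^1_{\infty,\infty}(C,F)$, so Theorem 6.1 a) gives the result when $\bar p>d/2$. When $\bar p\le d/2$, Proposition 8.1 with the degree (15) gives the bound $C(\bar p/d)n^{-1/(d+2)}$. As in Section 8.1, bounded values of $n$ are covered by truncation.

**Lower bound.** For $p>d$, the functions used in the regular case of Section 11.3 are 1-Lipschitz once $c_2$ is small. For $p\le d$, take $\theta,\delta$ and the random centres of Section 11.2, and put
$$\varphi_i(x)=\Big(\theta\wedge\min_{k\ne i}|x-u_k|-|x-u_i|\Big)_+,\qquad S_i=B(u_i,\theta\sqrt{1-\delta})\setminus\bigcup_{k\ne i}B_k.$$
The $\varphi_i$ are 2-Lipschitz, and at most one of them is non-zero at each point. On $S_i$ we have $\varphi_i\ge\theta\delta/2$. As before, some choice of centres gives $\sum_i\mu(S_i)\ge ce^{-p/2}$.

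For $c_2$ small, the functions $c_2\sum_i\pm\varphi_i$ belong to $\mathrm{Lip}(F)$. Moreover $n\|\varphi_i\|_2^2\le n\theta^2v\le1$. Lemma 11.1 gives the lower bound $c\theta\delta\approx(p/d)n^{-1/(d+2)}$, and $p_n^{1/(d+2)}\le C$ in this range. $\square$
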